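\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mainLemma}[theorem]{Main Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\scen}{\mathcal{S}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\spl}{\mathrm{Split}}
\newcommand{\pb}{\textsc{Pandora's Box}}

\title{Maximizing Utility in Pandora's Box with Explicit Correlations:\\
A Tight Bicriteria Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Weitzman's \pb{} problem asks for a search policy that maximizes the best value
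found minus the cost of searching. With correlated values this objective is hard
to approximate within any constant, and work on general correlations has turned
to a minimization variant. We study Weitzman's objective against fully adaptive
policies, for nonnegative values whose joint distribution is given as a list of
$m$ scenarios.

Our main result is a polynomial-time policy whose expected utility is at least
the optimal utility of the same instance with all opening costs multiplied by
$O(\log m)$. Nothing is lost in the value term, and the factor is optimal up to a
constant unless $\mathrm{P}=\mathrm{NP}$. The proof rounds a polynomial-size
linear relaxation of adaptive policies whose constraints involve three scenarios
at a time. At the loss of an $\e$ fraction of the reward, the method extends to
monotone submodular rewards on $n$ boxes, with cost factor $O(\log(mn/\e))$, and
to nonobligatory inspection, with cost factor $O(\log^2 m+\e^{-1}\log m)$.

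We also study boxes that form independent groups, each with an explicit
distribution on at most $m$ scenarios. Although the joint support can be
exponential, we obtain an $O(\log m)$-approximation for the minimization variant
for any number of groups, and a bicriteria guarantee for Weitzman's objective.

\section{Introduction}

A laboratory that screens candidate compounds pays for every assay and develops
at most one compound in the end. Most screens lead nowhere and a few lead to
something very valuable. Because the compounds are related, each assay also
changes what the laboratory believes about the untested ones. The standard model
for such a search is the \pb{} problem of Weitzman~\cite{Wei79}. There are $n$
boxes with random values, and a value is seen only after its box is opened at a
cost. The searcher maximizes her \emph{utility}: the expected best value found
minus the expected total cost. For independent values an index rule is optimal.

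For correlated values, Chawla et al.~\cite{CGTTZ20} showed that utility is hard
to approximate within any constant, even against non-adaptive policies. The
approximation algorithms known for general correlations instead minimize the cost
plus the smallest value found. For that variant Chawla, Gergatsouli, McMahan and
Tzamos~\cite{CGMT21} compete with fully adaptive policies. When the distribution
is a list of $m$ scenarios, they relate the problem to \textsc{Uniform Decision
Tree} and obtain an $O(\log m)$-approximation. This gives no guarantee on
utility, since replacing each value $v$ by $V-v$ preserves optimal policies but
not approximation ratios. \textbf{We show that, for explicit distributions,
Weitzman's objective can be approximated by inflating the costs alone, and we
determine the necessary inflation up to a constant factor.}

\subsubsection*{Contribution 1: A tight guarantee for Weitzman's objective.}

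Let $R(\sigma)$ and $C(\sigma)$ be the expected reward and opening cost of a
policy $\sigma$. For any list of $m$ scenarios with nonnegative values, we find
in polynomial time a policy $\pi$ with
\[
 R(\pi)-C(\pi)\;\ge\;\max_\sigma\,\bigl[R(\sigma)-O(\log m)\,C(\sigma)\bigr],
\]
where $\sigma$ ranges over all adaptive policies (Theorem~\ref{thm:main}). The
factor does not depend on the number of boxes, the costs, the values or the
probabilities. Lowering it to $(1-\delta)\ln m$ is NP-hard
(Theorem~\ref{thm:hard}).

In the minimization variant every scenario has to be served. A policy that
maximizes utility may abandon almost all scenarios and earn its whole reward on
very rare ones. The difficulty is to decide which scenarios to pursue. They
cannot be judged separately, because they share the cost of boxes at every depth
of the decision tree. We make this decision with a linear program that has no
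variables for histories. It records only how likely each box is to be opened, and
each value to be reached, in each scenario.

\subsubsection*{Contribution 2: Submodular rewards and nonobligatory inspection.}

The same rounding handles two more general problems with explicit distributions,
with $(1-\e)R(\sigma)$ in place of $R(\sigma)$. If the reward in each scenario is
a monotone submodular function of the opened boxes, the cost factor is
$O(\log(mn/\e))$ (Theorem~\ref{thm:sub}). This includes keeping several boxes
under a matroid constraint, and it does not assume adaptive submodularity. If the
search ends with a choice among explicitly listed actions with nonnegative
rewards, the factor is $O(\log^2m+\e^{-1}\log m)$ (Theorem~\ref{thm:dec}). This
includes taking a box without opening it.

\subsubsection*{Contribution 3: Independent groups of correlated boxes.}

Suppose that the boxes form independent groups, and each group has an explicit
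distribution on at most $m$ scenarios. Groups of one box give Weitzman's model
with finite supports, and a single group gives the explicit model
of~\cite{CGMT21}. For the minimization variant we obtain an
$O(\log m)$-approximation, so the guarantee of~\cite{CGMT21} for one group with
arbitrary costs holds for any number of groups. For utility we obtain a $1-\e$
fraction of the optimum with costs inflated by $O(\e^{-1}\log m)$
(Theorem~\ref{thm:groups}).

All our bounds on cost hold in expectation. They do not cover mixtures of product
distributions, or distributions known only through samples.

\subsection{Related work}

For independent values, nonobligatory inspection was studied by
Doval~\cite{Dov18} and combinatorial selection by Singla~\cite{Sin18}. Index rules
are known for some tree-structured correlations~\cite{KO03,Zha26}. For general
correlations, the minimization variant has also been studied against policies
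with a fixed opening order, where the ratio went from $9.22$~\cite{CGTTZ20} to
$4.43$~\cite{GT23} and then to the optimal $4$~\cite{BHZ25}. We know of no earlier
guarantee of the form above against fully adaptive policies under arbitrary
explicit distributions.

Logarithmic approximations are known for optimal decision
trees~\cite{GNR17,ZN25}, scenario submodular cover~\cite{GHKL16} and adaptive
submodular ranking~\cite{NKN20}. In these problems the goal of each scenario is
part of the input. The closest work in technique is that of Navidi, Kambadur and
Nagarajan~\cite{NKN20}. Our greedy step is a variant of theirs, which adds the
probability of an atypical outcome to the relative progress toward the goal. Known
guarantees for adaptive maximization rest on adaptive submodularity~\cite{GK11} or
degrade with the amount of dependence~\cite{Tan19}.

Guarantees that inflate only the cost are called Lagrangian multiplier
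preserving; see~\cite{KPS11} for prize-collecting set cover. Constraints on pairs
of scenarios appear in stochastic programs with decision-dependent
information~\cite{GG06} and in Aaronson's adversary method~\cite{Aar06}. We also
borrow dyadic bucketing of LP values (as in~\cite{CHKS10}), Wolsey's covering
inequalities~\cite{Wol82}, the use of rounding as a separation
oracle~\cite{CFLP00}, the counting of distant pairs of hypotheses~\cite{Das05},
and random truncation of a telescoping sum~\cite{RG15}.

\section{Preliminaries}

There are $n$ boxes with costs $c_i>0$. A hidden \emph{scenario} $s\in\scen$ is
drawn with probability $p_s>0$, and opening box $i$ reveals an \emph{outcome}
$o_i(s)$. All numbers in the input are rational.

\subsubsection*{Pandora's Box}
Box $i$ has a finite value $v_i(s)\ge0$ that is determined by its outcome. In the
classical problem the outcome is the value itself. The reward of a set $A$ of
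opened boxes is $f_s(A)=\max_{i\in A}v_i(s)$, with $f_s(\emptyset)=0$.

\paragraph{Output.} A policy $\pi$, possibly randomized, uses the outcomes seen so
far to choose another box or to stop. We write $\pi(s)$ for the set it opens in
scenario $s$, and put
\[
 R(\pi)=\E\bigl[f_s(\pi(s))\bigr],\qquad C(\pi)=\E\Bigl[\sum_{i\in\pi(s)}c_i\Bigr].
\]

\paragraph{Objective.} We maximize the utility $R(\pi)-C(\pi)$. The benchmark is
\[
 \opt_\alpha=\max_\sigma\,[R(\sigma)-\alpha C(\sigma)],
\]
which is attained by a deterministic policy. In the \emph{minimization variant}
the policy must open at least one box, and it minimizes $C(\pi)+M(\pi)$, where
$M(\pi)=\E[\min_{i\in\pi(s)}v_i(s)]$.

\subsubsection*{Two generalizations}
With \emph{submodular rewards}, each $f_s$ is any monotone submodular function
with $f_s(\emptyset)=0$. It is given by a value oracle whose answers have
polynomial bit length.

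With \emph{terminal actions}, the policy ends by choosing an action $a$ from an
explicit list and receives a given reward $r(a,s)\ge0$. Then $R(\pi)$ denotes the
expectation of this reward. Nonobligatory inspection is the case where the actions
are the boxes and $r(i,s)=v_i(s)$.

\subsubsection*{Notation}
A box \emph{splits} a collection of scenarios if its outcome is not the same on
all of them. We write $\spl(s,z,\dots)$ for the set of such boxes, and we allow
repeated arguments. A \emph{state} $(A,H)$ consists of the opened boxes $A$ and
the nonempty set $H$ of all scenarios consistent with their outcomes. Thus no box
of $A$ splits $H$. We write $p(H)=\sum_{s\in H}p_s$ and $a^+=\max\{a,0\}$. For
$x\in\mathbb{R}_{\ge0}^{\scen\times[n]}$ we put
\[
 C_z(x)=\sum_i c_ix_{zi},\qquad C(x)=\sum_z p_zC_z(x).
\]

\subsection{Modeling Correlation}

\paragraph{Explicit Distributions.} The input lists at most $m$ scenarios with
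their probabilities and outcomes, where $m\ge2$. This is the model everywhere
except in Section~\ref{sec:groups}.

\paragraph{Independent Groups.} The boxes are partitioned into groups. Each group
has its own explicit distribution on at most $m$ scenarios, and the groups are
mutually independent.

\section{Roadmap of the Proofs and Implications}

Each result for explicit distributions follows the same route:
\[
 \text{adaptive policy}\;\longrightarrow\;\text{LP solution}\;\longrightarrow\;
 \text{targets for each scenario}\;\longrightarrow\;\text{greedy phases}.
\]
The LP solution defines a sequence of increasingly ambitious targets. Phase $j$
pursues the $j$-th targets, and the probability that it is run decreases
geometrically in $j$. Main Lemma~\ref{lem:main} bounds the cost of all phases
together. Section~\ref{sec:lp} applies it to \pb{}, and Section~\ref{sec:ext} to
the two generalizations. Section~\ref{sec:groups} uses Theorem~\ref{thm:main} as a
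black box.

One implication concerns the minimization variant. The $O(\log m)$ factor
of~\cite{CGMT21} need only multiply the opening cost.

\begin{corollary}
For the minimization variant with an explicit distribution and finite values, one
can find in polynomial time a policy $\pi$ such that
$C(\pi)+M(\pi)\le O(\log m)\,C(\sigma)+M(\sigma)$ for every feasible policy
$\sigma$.
\end{corollary}

\begin{proof}
Let $\alpha$ be as in Theorem~\ref{thm:main}, and apply part (a) to the values
$V-v_i(s)$, where $V>\alpha c_1+\max_{i,s}v_i(s)$. Then $\opt_\alpha>0$, so the
resulting deterministic policy opens a box. Every policy $\sigma$ that always
opens a box has $R(\sigma)=V-M(\sigma)$.
\end{proof}

\section{Connecting \pb{} and a Linear Program}\label{sec:lp}

\begin{theorem}\label{thm:main}
There is an integer $\alpha=O(\log m)$ such that, for \pb{} with an explicit
distribution, each of the following can be computed in polynomial time:
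\begin{enumerate}
\item[(a)] a deterministic policy $\pi$ with $R(\pi)-C(\pi)\ge\opt_\alpha$;
\item[(b)] given $B\ge0$, a randomized policy $\pi$ with $C(\pi)\le\alpha B$ and
$R(\pi)\ge R(\sigma)$ for every policy $\sigma$ with $C(\sigma)\le B$.
\end{enumerate}
\end{theorem}

The matching lower bound is a direct reduction from set cover, given in
Appendix~\ref{apn:lp}.

\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,1)$. Unless $\mathrm{P}=\mathrm{NP}$, no deterministic
polynomial-time algorithm achieves Theorem~\ref{thm:main}(a) with
$\alpha=(1-\delta)\ln m$, even for unit costs and two distinct values.
\end{theorem}

\subsubsection*{A relaxation on triples of scenarios}

For each $s$, let $t_{s1}<t_{s2}<\cdots$ be the distinct positive values in $s$.
Put $t_{s0}=0$ and $G_{sk}=\{i:v_i(s)\ge t_{sk}\}$. The variable $x_{si}\in[0,1]$
stands for the probability of opening box $i$ in scenario $s$. For $k\ge1$, the
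variable $y_{sk}\in[0,1]$ stands for the probability of finding a value of at
least $t_{sk}$ in $s$. The constraints are
\begin{equation}\label{eq:lp}
 y_{sk}\;\le\sum_{i\in G_{sk}\cup\spl(s,z,z')}\min\{x_{zi},x_{z'i}\}
 \qquad\text{for all }k\text{ and all }s,z,z'\in\scen.
\end{equation}
The cost of a solution is $C(x)$ and its reward is
\[
 R(y)=\sum_sp_s\sum_{k\ge1}(t_{sk}-t_{s,k-1})\,y_{sk}.
\]
With one auxiliary variable for each minimum, this is a linear program of
polynomial size.

\begin{claim}\label{cl:valid}
For every policy $\sigma$ there is a feasible $(x,y)$ with $R(y)=R(\sigma)$ and
$C(x)=C(\sigma)$.
\end{claim}

\begin{proof}
The feasible region is convex, so we may assume that $\sigma$ is deterministic.
Let $x_{si}=\one[i\in\sigma(s)]$ and $y_{sk}=\one[f_s(\sigma(s))\ge t_{sk}]$. If
$y_{sk}=1$, the run on $s$ opens a box of $G_{sk}$. Let $i$ be the first box of
that run in $G_{sk}\cup\spl(s,z,z')$. No earlier box splits the triple, so the
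runs on $z$ and $z'$ also open $i$. Hence \eqref{eq:lp} holds.
\end{proof}

Using two scenarios $z,z'$ on the right of \eqref{eq:lp} prevents a scenario from
paying only for a box that happens to identify it. In the analysis we draw $z$ and
$z'$ independently. One supplies the boxes, and the other supplies their outcomes.

\subsection{Main Tool}

A \emph{deficit} $\rho$ assigns to each scenario $s$ a function $\rho_s(A)\ge0$
that does not increase as $A$ grows. It measures how far $s$ is from its target.
Put $\rho(A,H)=\sum_{s\in H}\rho_s(A)$.

Consider a state $(A,H)$ with $\rho(A,H)>0$ and a box $i\notin A$. Let
$H_i\subseteq H$ be the scenarios in which $i$ has its most likely outcome given
$H$. The \emph{score} of $i$ is $\gamma_i=\mu_i+g_i$, where
\[
 \mu_i=1-\frac{p(H_i)}{p(H)},\qquad g_i=1-\frac{\rho(A\cup\{i\},H_i)}{\rho(A,H)}.
\]
Both terms lie in $[0,1]$. All ties are broken by a fixed rule.

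\medskip
\begin{algorithm}[H]
\KwIn{Deficit $\rho$, tolerance $\eta$, current state $(A,H)$.}
$d_0\leftarrow\rho(A,H)/|H|$\\
\While{$\rho(A,H)/|H|>\eta\,d_0$}{
 Open a box $i\notin A$ that maximizes $\gamma_i/c_i$, and update $(A,H)$
}
\caption{One phase.}\label{alg:phase}
\end{algorithm}
\medskip

Let $A_s$ and $A_s'$ be the opened sets in scenario $s$ before and after a phase.
Then
\begin{equation}\label{eq:progress}
 \sum_s\rho_s(A_s')\;\le\;\eta\sum_s\rho_s(A_s).
\end{equation}
Indeed, each final state $(A',H')$ reached from a starting state $(A,H)$ has
$\rho(A',H')\le\eta\,\rho(A,H)\,|H'|/|H|$, and the sets $H'$ partition $H$.

\begin{definition}[Certificate]
For scenarios $s,z,z'$, a set $A$ and a box $i\notin A$, let
\[
 \Delta_i=\begin{cases}\rho_s(A)&\text{if }i\in\spl(s,z,z'),\\
 \rho_s(A)-\rho_s(A\cup\{i\})&\text{otherwise.}\end{cases}
\]
For $\theta>0$, a vector $x\ge0$ is a \emph{$\theta$-certificate} for $\rho$ if, at
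every state $(A,H)$ and for all $s,z,z'\in H$,
\begin{equation}\label{eq:cert}
 \theta\,\rho_s(A)\;\le\;\sum_{i\notin A}\min\{x_{zi},x_{z'i}\}\,\Delta_i.
\end{equation}
\end{definition}

\begin{mainLemma}\label{lem:main}
Starting from $(\emptyset,\scen)$, run $K$ consecutive phases with deficits
$\rho^1,\dots,\rho^K$. Let the tolerances be $\eta_1$ and
$\eta_2=\dots=\eta_K=\eta$, where $\eta_1,\eta\in(0,1/2]$. Let
$\theta_j=2^{1-j}\theta_1$, $N\ge2$ and $x\ge0$. Suppose that each $\rho^j$ has a
$\theta_j$-certificate $x^j\le x$ with $\sum_ix^j_{zi}\le N\theta_j$ for all $z$.
Then no phase runs out of boxes, and the expected costs $\cost_j$ of the phases
satisfy
\[
 \sum_{j=1}^K\theta_j\,\cost_j\;\le\;
 O\Bigl(\log m+\log\frac1{\eta_1}+\log N\cdot\log\frac1\eta\Bigr)\,C(x).
\]
It suffices that \eqref{eq:cert} holds for $x^j$ at the states where phase $j$
enters the body of its loop.
\end{mainLemma}

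The bound does not depend on $K$. It follows from three lemmas. The first charges
each step to the scenarios that are not too unlikely at that step. Call $z\in H$
\emph{heavy} if $p_z\ge p(H)/(2m)$, and let $H^*$ be the set of heavy scenarios.

\begin{lemma}[One step]\label{lem:step}
Suppose that $\rho(A,H)>0$ and that $x$ satisfies \eqref{eq:cert} at $(A,H)$. Then
some box is unopened, and the box $i^*$ chosen by Algorithm~\ref{alg:phase}
satisfies
\[
 \theta\,p(H)\,c_{i^*}\;\le\;8\gamma_{i^*}\sum_{z\in H^*}p_zC_z(x).
\]
\end{lemma}

\begin{proof}
Put $d_i(s)=\rho_s(A)-\one[s\in H_i]\,\rho_s(A\cup\{i\})\ge0$, so that
$\sum_{s\in H}d_i(s)=g_i\,\rho(A,H)$. If $z,z'\in H_i$ then $\Delta_i=d_i(s)$, and
in every case $\Delta_i\le\rho_s(A)$. Therefore
\[
 \min\{x_{zi},x_{z'i}\}\,\Delta_i\;\le\;x_{zi}\,d_i(s)
 +\rho_s(A)\bigl(x_{z'i}\one[z\notin H_i]+x_{zi}\one[z'\notin H_i]\bigr).
\]
Insert this in \eqref{eq:cert}, sum over $s\in H$ and divide by $\rho(A,H)$:
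\[
 \theta\;\le\;\sum_{i\notin A}\bigl(x_{zi}\,g_i+x_{z'i}\one[z\notin H_i]
 +x_{zi}\one[z'\notin H_i]\bigr).
\]
Let $\nu$ be $p$ conditioned on $H^*$. Since $p(H^*)\ge p(H)/2$, we have
$\nu_z\le2p_z/p(H)$, and so $\nu(H\setminus H_i)\le2\mu_i$. Draw $z,z'$
independently from $\nu$ and put $\bar x_i=\E[x_{zi}]$. Taking expectations gives
\[
 \theta\;\le\;\sum_{i\notin A}\bar x_i\,(g_i+4\mu_i)\;\le\;4\sum_{i\notin A}\bar x_i\gamma_i.
\]
In particular the sum is not empty. By the greedy choice,
$\gamma_i\le c_i\gamma_{i^*}/c_{i^*}$ for every $i\notin A$. The lemma now follows
from $\sum_ic_i\bar x_i\le\frac2{p(H)}\sum_{z\in H^*}p_zC_z(x)$.
\end{proof}

The second lemma bounds the total score charged to a scenario. The third shows
that each part of $x$ is needed in only $O(\log N)$ phases. Both are proved in
Appendix~\ref{apn:lp}.

\begin{lemma}[Total score]\label{lem:score}
In the run on scenario $z$, let $\Gamma_{zj}$ be the sum of the scores of the
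boxes that phase $j$ opens at states where $z$ is heavy. Then
$\Gamma_{zj}\le\ln(e/\eta_j)+\tau_{zj}$, where $\tau_{zj}\ge0$ and
$\sum_j\tau_{zj}\le3\log_2(2m)$.
\end{lemma}

\begin{lemma}[Trimming]\label{lem:trim}
Under the assumptions of Main Lemma~\ref{lem:main}, there are vectors
$0\le\tilde x^j\le x$ with
\[
 \sum_jC_z(\tilde x^j)\le\log_2(10N)\,C_z(x)\qquad\text{for all }z,
\]
such that $\tilde x^j$ satisfies \eqref{eq:cert} with $\theta_j/2$ wherever $x^j$
satisfies it with $\theta_j$.
\end{lemma}

\begin{proof}[Proof of Main Lemma~\ref{lem:main}]
By Lemma~\ref{lem:step}, a box is available whenever the loop needs one. The
quantity $\cost_j$ is the sum of $p(H)c_{i^*}$ over the states at which phase $j$
opens a box. Apply Lemma~\ref{lem:step} at these states with $\tilde x^j$ and
$\theta_j/2$, and exchange the order of summation:
\[
 \theta_j\,\cost_j\le16\sum_zp_z\,C_z(\tilde x^j)\,\Gamma_{zj}.
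\]
Since $C_z(\tilde x^j)\le C_z(x)$, Lemmas~\ref{lem:score} and~\ref{lem:trim} give
\[
 \sum_jC_z(\tilde x^j)\,\Gamma_{zj}\le C_z(x)
 \Bigl(3\log_2(2m)+\ln\frac e{\eta_1}+\log_2(10N)\ln\frac e\eta\Bigr).\qedhere
\]
\end{proof}

\subsection{Rounding Without Losing Reward}\label{sec:round}

Meeting every target exactly would cost a second logarithmic factor. We meet only
the first targets exactly. Each later phase recovers half of what its targets add,
and we compensate by running it twice as often.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(x,y)$ satisfy \eqref{eq:lp}. We construct a randomized policy with reward at
least $R(y)$ and cost $O(\log m)\,C(x)$.

\paragraph{Choosing the targets.}
Let $\theta_j=2^{-j}$, and let $K\ge2$ be the least index for which $\theta_K$ is
at most every positive $y_{sk}$. Define
\[
 T_s^j=\max\bigl(\{0\}\cup\{t_{sk}:y_{sk}\ge\theta_j\}\bigr),\qquad
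 R_j=\sum_sp_sT_s^j.
\]
The targets $T^j_s$ are nondecreasing in $j$. Put $\lambda_j=\theta_j$ for $j<K$
and $\lambda_K=2\theta_K$, so that $\sum_{l\ge j}\lambda_l=2\theta_j$. If
$y_{sk}>0$ and $j$ is the least index with $\theta_j\le y_{sk}$, then
$y_{sk}\le2\theta_j$. Hence $y_{sk}\le\sum_j\lambda_j\one[y_{sk}\ge\theta_j]$, and
\begin{equation}\label{eq:levels}
 R(y)\le\sum_{j=1}^K\lambda_jR_j.
\end{equation}
The phases use the following deficits and tolerances:
\begin{align*}
 \rho^1_s(A)&=\one[f_s(A)<T^1_s],&\eta_1&=1/(2m),\\
 \rho^j_s(A)&=p_s\,(T^j_s-f_s(A))^+,&\eta_j&=1/2\qquad(j\ge2).
\end{align*}
Let $\pi_j$ be the deterministic policy that runs phases $1,\dots,j$ and stops.

\paragraph{Constructing the certificates.}
Fix $j$, and take a triple $(s,z,z')$ with $T^j_s=t_{sk}>0$. By \eqref{eq:lp},
there is a nonnegative vector $w\le\min\{x_z,x_{z'}\}$, supported on
$G_{sk}\cup\spl(s,z,z')$, whose entries sum to exactly $\theta_j$. Let $x^j_z$ be
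the coordinatewise maximum of these vectors over all triples with $z$ in the
second or third position. Then $x^j\le x$ and $\sum_ix^j_{zi}\le2m^2\theta_j$.

Now let $s,z,z'\in H$ at a state $(A,H)$ with $\rho^j_s(A)>0$. Every box of
$G_{sk}\cup\spl(s,z,z')$ lies outside $A$ and has $\Delta_i=\rho^j_s(A)$. Since
$\min\{x^j_z,x^j_{z'}\}\ge w$, inequality \eqref{eq:cert} holds. So Main
Lemma~\ref{lem:main} applies with $N=2m^2$, and
$\sum_j\theta_j\cost_j\le O(\log m)\,C(x)$.

\paragraph{Accounting for the reward.}
By \eqref{eq:progress}, the total of $\rho^1$ after phase 1 is at most $1/2$. It is
an integer, so every scenario $s$ has reached $T^1_s$. The total of $\rho^j$ at
the start of a phase $j\ge2$ is therefore at most $R_j-R_1$, and the phase halves
it. Hence
\begin{equation}\label{eq:half}
 R(\pi_j)\ge R_j-\tfrac12(R_j-R_1)=\tfrac12(R_1+R_j).
\end{equation}
Draw $J\in\{2,\dots,K\}$ with $\Pr[J=j]=2\lambda_j$, and run $\pi_J$. Since
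$\lambda_1=\sum_{j\ge2}\lambda_j=1/2$, inequalities \eqref{eq:half} and
\eqref{eq:levels} give
\[
 \E[R(\pi_J)]\ge\sum_{j\ge2}\lambda_j(R_1+R_j)=\sum_{j\ge1}\lambda_jR_j\ge R(y).
\]

\paragraph{Accounting for the cost.}
We have $\Pr[J\ge j]\le4\theta_j$ for every $j$. Thus
$\E[C(\pi_J)]\le4\sum_j\theta_j\cost_j\le\alpha\,C(x)$, for an integer
$\alpha=O(\log m)$ that depends only on $m$.

\paragraph{Putting it all together.}
For (b), round a solution that maximizes $R(y)$ subject to $C(x)\le B$. For (a),
round a solution that maximizes $R(y)-\alpha C(x)$, and return the $\pi_j$ of
largest utility. Both guarantees follow from Claim~\ref{cl:valid}. The LP solution
has polynomial bit length, so $K$ is polynomial. Each $\pi_j$ is a decision tree
with at most $m$ leaves and depth at most $n$, and it is built in polynomial time.
\end{proof}

\section{Submodular Rewards and Terminal Actions}\label{sec:ext}

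\subsection{Submodular Rewards}

\begin{theorem}\label{thm:sub}
For submodular rewards, an explicit distribution and $\e\in(0,1/2]$, one can find
in time polynomial in the input size and $1/\e$ a deterministic policy $\pi$ with
\[
 R(\pi)-C(\pi)\ge\max_\sigma\,[(1-\e)R(\sigma)-\alpha C(\sigma)],
 \qquad\alpha=O(\log(mn/\e)).
\]
\end{theorem}

\begin{proof}
It is enough to prove the bound with $1-2\e$ in place of $1-\e$.

\paragraph{The relaxation.}
Let $a_s$ be the least positive value of $f_s$ on a singleton. By submodularity
and monotonicity, every positive value of $f_s$ is at least $a_s$. Use $t_{s0}=0$
and the levels $t_{sk}=a_s(1+\e)^{k-1}$, $k\ge1$, that do not exceed $f_s([n])$.
If $f_s\equiv0$ there are no positive levels. Keep the variables $x,y$ and the
definition of $R(y)$. Replace \eqref{eq:lp} by
\begin{equation}\label{eq:lpsub}
 y_{sk}\,\rho_s(A)\le\sum_{i\notin A}\min\{x_{zi},x_{z'i},y_{sk}\}\,\Delta_i,
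 \qquad\text{where }\rho_s=(t_{sk}-f_s)^+,
\end{equation}
for every $k$, every state $(A,H)$ and all $s,z,z'\in H$.

The $0/1$ point of a deterministic policy $\sigma$, as in Claim~\ref{cl:valid},
has $C(x)=C(\sigma)$ and $R(y)\ge(1-\e)R(\sigma)$. To check \eqref{eq:lpsub},
suppose that $y_{sk}=1$. If the run on $s$ opens a box of $\spl(s,z,z')$, the first
such box is also opened in $z$ and $z'$. It lies outside $A$ and contributes
$\rho_s(A)$. Otherwise $\sigma(z)=\sigma(z')=\sigma(s)$. Since
$\min\{f_s,t_{sk}\}$ is submodular, we then have
\[
 \sum_{i\in\sigma(s)\setminus A}\Delta_i\ge\rho_s(A)-\rho_s(A\cup\sigma(s))=\rho_s(A).
\]

\paragraph{The rounding.}
Define $\theta_j,T^j_s,R_j$ and $J$ as in Section~\ref{sec:round}. Use the deficit
$p_s(T^j_s-f_s)^+$ in every phase, with $\eta_1=\e$ and $\eta=1/2$. If
$y_{sk}\ge\theta_j$, then
\[
 \min\{x_{zi},x_{z'i},\theta_j\}\ge\frac{\theta_j}{y_{sk}}\min\{x_{zi},x_{z'i},y_{sk}\}.
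\]
So by \eqref{eq:lpsub}, $x^j_{zi}=\min\{x_{zi},\theta_j\}$ is a
$\theta_j$-certificate. Main Lemma~\ref{lem:main} with $N=2n$ gives
$\E[C(\pi_J)]\le\alpha C(x)$ for an integer $\alpha=O(\log(mn/\e))$.

Phase 1 leaves a total deficit of at most $\e R_1$. A phase $j\ge2$ therefore
starts with total deficit at most $R_j-R_1+\e R_1$, and halves it. This gives
$R(\pi_j)\ge(1-\e)(R_1+R_j)/2$, and as before $\E[R(\pi_J)]\ge(1-\e)R(y)$. Some
$\pi_j$ thus has utility at least
\[
 \Phi(x,y)=(1-\e)R(y)-\alpha C(x).
\]

Let $\beta$ be the largest value of $\Phi$ on the points of deterministic
policies. Then $\beta\ge\max_\sigma[(1-2\e)R(\sigma)-\alpha C(\sigma)]$. There are
exponentially many constraints \eqref{eq:lpsub}, but the rounding uses only
polynomially many of them. Appendix~\ref{apn:ext} uses this to find a policy of
utility at least $\beta$ in polynomial time.
\end{proof}

\subsection{Terminal Actions and Nonobligatory Inspection}

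\begin{theorem}\label{thm:dec}
For terminal actions with nonnegative rewards, an explicit distribution and
$\e\in(0,1/2]$, one can find in polynomial time a deterministic policy $\pi$ with
\[
 R(\pi)-C(\pi)\ge\max_\sigma\,[(1-\e)R(\sigma)-\alpha C(\sigma)],
 \qquad\alpha=O(\log^2m+\e^{-1}\log m).
\]
\end{theorem}

\begin{proof}
Now $y_s$ is a distribution over actions, and $R(y)=\sum_{s,a}p_s\,r(a,s)\,y_{sa}$.
Put $d(s,s')=\frac12\|y_s-y_{s'}\|_1$ and impose
\begin{equation}\label{eq:lpdec}
 d(s,s')\le\sum_{i\in\spl(s,s',z,z')}\min\{x_{zi},x_{z'i}\}
 \qquad\text{for all }s,s',z,z'.
\end{equation}
This is again a linear program of polynomial size. If a deterministic policy takes
different actions in $s$ and $s'$, its run on $s$ opens a box that splits the four
scenarios. The first such box is opened in all four. So \eqref{eq:lpdec} is a
relaxation.

\paragraph{The phases.}
Let $\theta_j=\e2^{-j}$, and let $K\ge1$ be the least index for which $\theta_K$
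is at most every positive $d(s,s')$. Let $\rho^j_s(A)$ count the scenarios $s'$
that agree with $s$ on $A$ and have $d(s,s')\ge\theta_j$. Every phase has
tolerance $1/(2m^2)$. By \eqref{eq:progress}, phase $j$ ends with zero deficit, so
any two scenarios that are still consistent are at distance less than $\theta_j$.

For each $(s,s',z,z')$ with $d(s,s')\ge\theta_j$, choose
$0\le w\le\min\{x_z,x_{z'}\}$ supported on $\spl(s,s',z,z')$ and with sum
$\theta_j$. Form $x^j$ from these vectors by coordinatewise maxima, as before.
Then $\sum_ix^j_{zi}\le2m^3\theta_j$. Let $s,z,z'\in H$ at a state $(A,H)$. Each
$s'$ counted by $\rho^j_s(A)$ satisfies
\[
 \theta_j\le\sum_{i\in\spl(s,s',z,z')}\min\{x^j_{zi},x^j_{z'i}\},
\]
and no box in this sum lies in $A$. A box $i\notin A$ appears for exactly
$\Delta_i$ of these $s'$. Summing over $s'$ gives \eqref{eq:cert}.

Main Lemma~\ref{lem:main} yields $\sum_j\theta_j\cost_j\le O(\log^2m)\,C(x)$.
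Applied to the first phase alone, with $K=1$ and $\eta=1/2$, it yields
$\cost_1\le O(\e^{-1}\log m)\,C(x)$.

\paragraph{Choosing the action.}
Let $s$ be the true scenario. Let $z_j$ be the first scenario, in a fixed order,
that is consistent after phase $j$. Then $d(z_j,z_{j+1})<\theta_j$ and
$y_{z_K}=y_s$. Hence, coordinatewise,
\[
 y_s\le y_{z_1}+\sum_{j<K}u_j,\qquad u_j=(y_{z_{j+1}}-y_{z_j})^+,\qquad
 \|u_j\|_1\le\theta_j.
\]
Decide at the outset where to stop. With probability $1-\e$, stop after phase 1
and draw the action from $y_{z_1}$. For each $j<K$, with probability $\theta_j$,
stop after phase $j+1$ and draw the action from a distribution that is
coordinatewise at least $u_j/\theta_j$. With the remaining probability, take any
action at once.

In scenario $s$, each action $a$ is taken with probability at least
$(1-\e)y_{sa}$. Rewards are nonnegative, so the expected reward is at least
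$(1-\e)R(y)$. A phase $j\ge2$ is run with probability at most $4\theta_j$. The
expected cost is thus at most $\cost_1+4\sum_j\theta_j\cost_j\le\alpha C(x)$.

Apply this to a solution that maximizes $(1-\e)R(y)-\alpha C(x)$. Among the
policies that run $0,1,\dots,K$ phases and then take an action of largest
conditional expected reward, return the one of largest utility. It is at least as
good as the randomized policy.
\end{proof}

\section{Independent Groups of Correlated Boxes}\label{sec:groups}

With many groups, a good policy may try a large number of them, each with a small
chance of success. Even for minimization we must therefore decide whether a group
is worth exploring for a given prize. Theorem~\ref{thm:main} answers this question
up to its factor $\alpha=O(\log m)$, which we use throughout the section.

\begin{theorem}\label{thm:groups}
For independent groups with at most $m$ scenarios each, there are deterministic
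policies, executable in polynomial time, that achieve respectively
\begin{enumerate}
\item[(a)] an $O(\log m)$-approximation to the optimal adaptive policy in the
minimization variant;
\item[(b)] utility at least $(1-\e)\,\opt_{\alpha/\e}$, for any given $\e\in(0,1)$.
\end{enumerate}
\end{theorem}

Let $h$ be the history of a deterministic policy. Give each unopened box a
\emph{prize} $w_i\ge0$ that is a function of its value, and let $w_i=0$ for opened
boxes. For each group, apply Theorem~\ref{thm:main}(a) to its unopened boxes, with
its distribution conditioned on $h$ and with the prizes as values. Call the group
\emph{profitable} if the resulting policy has positive utility. A \emph{visit}
executes that policy. Each visit opens a new box, so there are at most $n$ visits.

\begin{lemma}\label{lem:unprofitable}
Suppose that no group is profitable at $h$. Let $\sigma$ be any deterministic
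policy for the whole instance, run from the start on the same realization, and let
$O$ be the set it opens. Then
\[
 \E\Bigl[\max_{i\in O}w_i\Bigm|h\Bigr]\le\alpha\,\E\Bigl[\sum_{i\in O}c_i\Bigm|h\Bigr].
\]
\end{lemma}

\begin{proof}
Conditioning on $h$ fixes the outcomes of certain boxes, so the groups remain
independent. Fix a group and the realizations of all other groups. Then $\sigma$
induces a policy on the unopened boxes of this group, because all other outcomes
are known. The group is not profitable, so its instance has $\opt_\alpha\le0$. The
expected largest prize of the induced policy is therefore at most $\alpha$ times
its expected cost. Average over the other groups and then sum over all groups. The
largest prize overall is at most the sum of the largest prizes within the groups.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
For (a) we use increasing thresholds, as in~\cite{CGMT21}. Let $T_k=2^k\min_ic_i$.
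Stage $k=0,1,\dots$ uses the prizes $w_i=2\alpha T_k\one[v_i\le T_k]$ and repeats
the following step. If a value of at most $T_k$ has been seen, stop the search.
Otherwise visit a profitable group, or move to stage $k+1$ if there is none.

A visit in stage $k$ has conditional expected cost at most $2\alpha T_k$ times the
probability that it ends the search. The value paid on stopping in stage $k$ is at
most $T_k$. The objective of our policy is therefore at most
\begin{equation}\label{eq:stages}
 (2\alpha+1)\sum_{k\ge0}T_k\Pr[\text{stage $k$ is reached}].
\end{equation}

Let $Z\ge T_0$ be the realized opening cost plus value of an optimal deterministic
policy. Let $\sigma_k$ follow that policy but halt before its opening cost would
exceed $T_k$. Suppose that we move to stage $k+1$ with history $h$. All values in
$h$ exceed $T_k$, so $\sigma_k$ wins a prize whenever $Z\le T_k$.
Lemma~\ref{lem:unprofitable} gives $2\alpha T_k\Pr[Z\le T_k\mid h]\le\alpha T_k$,
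that is, $\Pr[Z>T_k\mid h]\ge1/2$. Summing over these histories,
\[
 \Pr[\text{stage $k+1$ is reached}]\le2\Pr[Z>T_k].
\]
In particular there are polynomially many stages, since
$Z\le\sum_ic_i+\max_{i,s}v_i(s)$. The sum in \eqref{eq:stages} is at most
\[
 T_0+4\,\E\Bigl[\sum_{k:\,T_k<Z}T_k\Bigr]\le9\,\E[Z].
\]
So the approximation ratio is at most $9(2\alpha+1)$.

For (b), let $Y$ be the best value seen so far, initially $0$, and use the prizes
$w_i=\e(v_i-Y)^+$. Visit profitable groups, updating the prizes after each visit,
until none remains. Let $Y^*$ be the final value of $Y$. The conditional expected
cost of a visit is at most $\e$ times the expected increase in $Y$. Hence the
utility is at least $(1-\e)\E[Y^*]$. For any deterministic policy $\sigma$, apply
Lemma~\ref{lem:unprofitable} at the final history and take expectations. This
gives $\e\,(R(\sigma)-\E[Y^*])\le\alpha C(\sigma)$, so
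$\E[Y^*]\ge\opt_{\alpha/\e}$.
\end{proof}

\appendix

\section{Proofs from Section~\ref{sec:lp}}\label{apn:lp}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Consider a step of the run on $z$ that opens box $i$ and moves from $H$ to $H'$.
Put $\ell=\log_2(p(H)/p(H'))$, and call the step \emph{typical} if $H'=H_i$. In a
typical step, $\mu_i\le-\ln(1-\mu_i)\le\ell$. In any other step $H'$ is disjoint
from $H_i$ and no more likely. Then $\ell\ge1$, and so $\mu_i+g_i\le2\ell$.

Once $z$ is heavy it stays heavy, since $p(H)$ never increases. At its first heavy
state $p(H)\le2mp_z$, and $p(H)\ge p_z$ always. So the values $\ell$ of the steps
at which $z$ is heavy sum to at most $\log_2(2m)$ over all phases together.

It remains to bound $g_i$ in the typical steps. Suppose that phase $j$ makes at
least one step. Let $(A_0,H_0)$ and $(A_*,H_*)$ be the states before its first and
its last step. The deficit $\rho^j(A,H)$ never increases along the run, and the
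loop condition gives
\[
 \rho^j(A_*,H_*)>\eta_j\,\rho^j(A_0,H_0)\,|H_*|/|H_0|.
\]
A typical step other than the last changes the deficit from some $D$ to some
$D'>0$, and has $g_i=1-D'/D\le\ln(D/D')$. The last step has $g_i\le1$. Hence the
sum of $g_i$ over the typical steps of the phase is at most
\[
 1+\ln\frac{\rho^j(A_0,H_0)}{\rho^j(A_*,H_*)}\le\ln\frac e{\eta_j}+\ln\frac{|H_0|}{|H_*|}.
\]
Let $\tau_{zj}$ be $\ln(|H_0|/|H_*|)$ plus twice the sum of $\ell$ over the steps
of phase $j$ at which $z$ is heavy. Put $\tau_{zj}=0$ if the phase makes no step.
The sets $H$ are nested across phases, so
$\sum_j\tau_{zj}\le\ln m+2\log_2(2m)\le3\log_2(2m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Fix $z$. Starting at $0$, place consecutive intervals $I_i$ of length $x_{zi}$ on
the half-line, in order of nonincreasing cost. Let $c(u)=c_i$ for $u\in I_i$, and
$c(u)=0$ beyond the last interval. Then $c(u)$ is nonincreasing and
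$\int_0^\infty c(u)\,du=C_z(x)$. Define
\[
 b^j_{zi}=\bigl|I_i\cap[0,\theta_j/4)\bigr|,\qquad
 \tilde x^j_{zi}=(x^j_{zi}-b^j_{zi})^+.
\]
We have $\sum_ib^j_{zi}\le\theta_j/4$ and
\[
 \min\{\tilde x^j_{zi},\tilde x^j_{z'i}\}\ge\min\{x^j_{zi},x^j_{z'i}\}-b^j_{zi}-b^j_{z'i}.
\]
Since $0\le\Delta_i\le\rho^j_s(A)$, the right side of \eqref{eq:cert} decreases by
at most $\theta_j\rho^j_s(A)/2$. This proves the claim about \eqref{eq:cert}.

For the cost, note that $\tilde x^j_{zi}\le|I_i\setminus[0,\theta_j/4)|$ and
$\sum_i\tilde x^j_{zi}\le N\theta_j$. So $C_z(\tilde x^j)$ is the integral of
$c(u)$ over a subset of $[\theta_j/4,\infty)$ of measure at most $N\theta_j$. By
monotonicity,
\[
 C_z(\tilde x^j)\le\int_{\theta_j/4}^{(4N+1)\theta_j/4}c(u)\,du.
\]
The $\theta_j$ halve from one phase to the next, so each $u$ lies in at most
$1+\log_2(4N+1)\le\log_2(10N)$ of these ranges. Summing over $j$ finishes the
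proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Dinur and Steurer~\cite{DS14} proved that, for every fixed $\delta'>0$, it is
NP-hard to approximate set cover on $q$ elements within $(1-\delta')\ln q$. Take
an instance with $q$ elements, $n$ sets and optimum $k$, and put $\xi=\delta/3$.
Create a unit-cost box for each set. A \emph{null} scenario has probability
$1-\xi$ and value $0$ in every box. Each element has a scenario of probability
$\xi/q$, with value $V$ in the sets that contain it and $0$ elsewhere. Outcomes
equal values, and $m=q+1$. Choose $V$ so that $\xi V/q>\alpha n$.

Opening an optimal cover shows that $\opt_\alpha\ge\xi V-\alpha k$. Let $\pi$ be a
deterministic policy with at least this utility. Then $R(\pi)>\xi V-\xi V/q$, so
$\pi$ finds $V$ in every element scenario. The boxes that $\pi$ opens in the null
scenario therefore form a cover, because an uncovered element would produce the
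same run. Since $R(\pi)\le\xi V$, we also have $C(\pi)\le\alpha k$. So the cover
has size at most $\alpha k/(1-\xi)$, which is at most $(1-\delta/2)\,k\ln q$ for
large $q$.
\end{proof}

\section{Proofs from Section~\ref{sec:ext}}\label{apn:ext}

We complete the proof of Theorem~\ref{thm:sub}. Since every $\Delta_i$ is
nonnegative, a constraint \eqref{eq:lpsub} is equivalent to the family of linear
inequalities obtained by replacing each minimum by one of its three arguments. For
a rational $U$, let $P_U$ be the polytope given by these inequalities, the bounds
$0\le x,y\le1$, and $\Phi(x,y)\ge U$. Each inequality has polynomial bit length,
and $P_U$ is nonempty if $U\le\beta$. Given a separation oracle for such a
polytope, the ellipsoid method finds a point in it, or reports that it is empty,
in polynomial time~\cite{GLS88}.

We answer a query $(x,y)$ as follows. First check the bounds and the inequality
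$\Phi(x,y)\ge U$. Then build the phases. Whenever phase $j$ enters the body of its
loop at a state $(A,H)$, check \eqref{eq:lpsub} for all $s,z,z'\in H$ with
$T^j_s>0$, at the level $t_{sk}=T^j_s$. There are polynomially many checks. If one
fails, return the violated linear inequality, replacing each minimum by an
argument that attains it. If none fails, the last sentence of Main
Lemma~\ref{lem:main} applies. The rounding then gives a policy of utility at least
$\Phi(x,y)\ge U$, and we halt with success.

Until we halt, all answers are valid for $P_U$, and every point of $P_U$ passes all
checks. So the procedure succeeds whenever $U\le\beta$.

Let $D$ be a common denominator of the coefficients of $\Phi$, which can be chosen
with polynomial bit length. The value $\beta$ is attained at a $0/1$ point, so it
is a multiple of $1/D$ in $[0,\sum_sp_sf_s([n])]$. Run a binary search over these
multiples. Maintain a lower endpoint for which we hold a policy of at least that
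utility, starting with $0$ and the empty policy. Maintain also an upper endpoint
that exceeds $\beta$; a failure at $U$ shows that $U>\beta$. When the endpoints
differ by $1/D$, the policy we hold has utility at least $\beta$.\qed

\end{document}
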